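\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Complete positivity and the limits of convexity\\ for the Parisi functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
W.-K. Chen showed that the Parisi functional is convex along one-sided directions when its initial condition is convex and either even or nondecreasing. For step order parameters, this says that the Hessian in the step values is copositive. We prove that it is completely positive. With five or more steps, this is stronger than Panchenko's monotonicity and the Auffinger--Chen convexity combined. It is also optimal: a homogeneous linear inequality among these second derivatives holds in the Sherrington--Kirkpatrick model, for all temperatures, fields and jump times, exactly when its coefficient matrix is copositive. Among initial conditions with bounded first and second derivatives, complete positivity at all points and times characterizes the convex functions that are monotone or symmetric about a point. Finally, if the dimension and the jump times may vary, every continuous convex nondecreasing function of the step values is a uniform limit of rescaled Parisi functionals with even convex initial conditions.
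\end{abstract}

\section{Introduction and main results}

The Parisi formula, proved by Talagrand \cite{T} after Guerra's bound \cite{G}, expresses the limiting free energy of the Sherrington--Kirkpatrick (SK) model as an infimum over nonincreasing functions $a:[0,1]\to[0,1]$. Apart from a term that is affine in $a$, the quantity to be minimized is $F(x,1)$, where
\begin{align}\label{pde}
\partial_tF(y,t)=\frac12\bigl(\partial_{yy}F(y,t)+a(t)(\partial_yF(y,t))^2\bigr),\qquad F(y,0)=\phi(y).
\end{align}
Inverse temperature $\beta$ and external field $h$ correspond to $\phi(y)=\log\cosh\beta y$ and $x=h$. As in Chen \cite{C13}, we allow any $\phi$ in the class $\mathcal C$ of twice differentiable functions with $\phi'$ and $\phi''$ bounded.

The functional is determined by its values on step functions, and we work with those. Let $\bt=(t_1,\dots,t_k)$ with $0=t_0<t_1<\dots<t_k\le1$, and let $a=m_j$ on $(t_{j-1},t_j]$, where
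\[
m\in\mathcal M_k:=\{m\in\R^k:1\ge m_1\ge\dots\ge m_k\ge0\}.
\]
For a standard Gaussian variable $z$ and $b\neq0$, put
\[
T_{b,t}f(y)=\frac1b\log\e\exp bf(y+\sqrt tz),\qquad T_{0,t}f(y)=S_tf(y)=\e f(y+\sqrt tz).
\]
Then $F(\cdot,t)=T_{m_j,t-t_{j-1}}F(\cdot,t_{j-1})$ for $t\in[t_{j-1},t_j]$. The $k$-step Parisi functional is
\[
P_{\phi,x,\bt}(m):=F(x,t_k).
\]
The same recursion extends it to a smooth function of $m\in\R^k$.

The known convexity results can be read as statements about the Hessian $H=\nabla_m^2P_{\phi,x,\bt}(m)$. Convexity along one-sided directions means that $H$ is \emph{copositive}, that is, $v^TH v\ge0$ for all $v\in\R_+^k$. Panchenko \cite{P} proved this for even convex $\phi$, by a monotonicity theorem which in effect says that all entries of $H$ are nonnegative. Chen \cite{C13} used a maximum principle to treat both even convex and nondecreasing convex $\phi$, and allowed $\phi$ to increase together with $a$. Auffinger and Chen \cite{AC} then found a stochastic control argument that makes $H$ positive semidefinite for every convex $\phi$. See also \cite{JT}, and \cite{HBC,C23} for higher dimensions. For $\log\cosh$ at zero field, concavity in the time variables was recently proved in \cite{CIM,Ho}.

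We ask whether anything is left to prove about $H$, and whether the two classes of initial conditions in \cite{C13} still play a role after \cite{AC}. The answer to both questions is yes. Write $v^{\otimes2}=vv^T$. A matrix is \emph{completely positive} if it is a finite sum of matrices $v^{\otimes2}$ with $v\in\R_+^k$. These matrices form a closed convex cone, whose dual is the copositive cone. They are positive semidefinite with nonnegative entries, and the converse holds only for $k\le4$; see \cite{BS}.

\begin{theorem}\label{thm1}
For $\phi\in\mathcal C$, the following are equivalent.
\begin{itemize}
\item[$(i)$] $\phi$ is convex, and it is either monotone or symmetric about some point.
\item[$(ii)$] $\nabla_m^2P_{\phi,x,\bt}(m)$ is completely positive for all $k$, $x$, $\bt$ and $m\in\mathcal M_k$.
\item[$(iii)$] $\nabla_m^2P_{\phi,x,\bt}(m)$ has nonnegative entries for $k\le2$ and all $x$, $\bt$ and $m\in\mathcal M_k$.
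\end{itemize}
\end{theorem}

No smaller closed convex cone can be used in $(ii)$, even for the SK model itself.

\begin{theorem}\label{thm2}
Fix $m\in\mathcal M_k$ and a real symmetric $k\times k$ matrix $C$. The inequality
\[
\sum_{i,j=1}^kC_{ij}\,\partial_{m_i}\partial_{m_j}P_{\log\cosh(\beta\,\cdot),h,\bt}(m)\ge0
\]
holds for all $\beta>0$, $h\in\R$ and $\bt$ with $t_k=1$ if and only if $C$ is copositive.
\end{theorem}

\begin{example}\rm
Let $G$ be a graph on $\{1,\dots,k\}$ with adjacency matrix $A$ and independence number $\alpha(G)$. By the Motzkin--Straus theorem \cite{MS}, the minimum of $v^T(I+A)v$ over probability vectors is $1/\alpha(G)$. So every SK Hessian satisfies
\begin{align}\label{turan}
\sum_{i,j}H_{ij}\le\alpha(G)\sum_{i,j}(I+A)_{ij}H_{ij},
\end{align}
and the constant is the best possible. For the $5$-cycle, $\alpha(G)=2$. The matrix with $H_{ii}=1$, $H_{i,i\pm1}=0$ and $H_{i,i\pm2}=3/5$, indices modulo $5$, has nonnegative entries and smallest eigenvalue $1-\frac65\cos\frac\pi5>0$. For this matrix, \eqref{turan} would read $11\le10$. Thus \eqref{turan} does not follow from the two properties supplied by \cite{P} and \cite{AC}.
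\end{example}

Next we let the initial condition move as well. Let $\phi,\psi_1,\dots,\psi_n\in\mathcal C$ with $\phi$ convex, and write $\psi=(\psi_1,\dots,\psi_n)$. We say that $(\phi,\psi)$ is of \emph{monotone type} if all $n+1$ functions are nondecreasing. It is of \emph{even type} if all of them are even and nondecreasing on $[0,\infty)$. Let $\mathcal K$ be the cone of symmetric matrices of size $k+n$ whose diagonal blocks, of sizes $k$ and $n$, are completely positive and whose other entries are nonnegative.

\begin{theorem}\label{thm3}
If $(\phi,\psi)$ is of either type, then the Hessian of $(m,\theta)\mapsto P_{\phi+\theta\cdot\psi,x,\bt}(m)$ at $m\in\mathcal M_k$, $\theta=0$ belongs to $\mathcal K$. For each type separately, as $\phi,\psi,x,m$ and $\bt$ vary with $t_k=1$, the closed convex cone generated by these Hessians is all of $\mathcal K$.
\end{theorem}

Taking $n=1$ and $\psi_1=\phi_2-\phi_1$ recovers the joint one-sided convexity in \cite[Theorem 1]{C13}. Since $\mathcal K$ contains indefinite matrices, that theorem cannot be extended to all directions.

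Our last result is a construction in higher dimensions. For $\phi$ on $\R^d$, define $P_{\phi,x,\bt}$ by the same recursion, with $z$ a standard Gaussian vector. It is nondecreasing in each $m_j$ by Jensen's inequality, and the argument of \cite{AC} still gives convexity when $\phi$ is convex. Here evenness and monotonicity of $\phi$ give nothing more.

\begin{theorem}\label{thm4}
Let $\Gamma:\mathcal M_k\to\R$ be continuous, convex and nondecreasing in each coordinate, and let $\varepsilon>0$. There exist $d\ge1$, $\Lambda>0$, jump times $\bt$ with $t_k=1$, and a smooth convex $\phi:\R^d\to\R$ with bounded first and second derivatives, such that
\[
\sup_{m\in\mathcal M_k}\bigl|\Lambda^{-1}P_{\phi,0,\bt}(m)-\Gamma(m)\bigr|\le\varepsilon.
\]
One can take $\phi$ even in each coordinate or, alternatively, nondecreasing in each coordinate.
\end{theorem}

Hence a homogeneous linear inequality among finitely many values of the functional, if valid for all dimensions, jump times and convex initial conditions, follows from convexity and monotonicity alone. This is false for the two one-dimensional classes above. For instance, $\max(m_1,2m_2)$ has a negative mixed difference, so it cannot be approximated within them. We do not determine the cone generated by the Hessians of all convex $\phi$ on the line.

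The proof of Theorems \ref{thm1}--\ref{thm3} writes the Hessian as an average of squares. This identity is the second variation of the control problem in \cite{AC}, although we derive it directly from \eqref{pde}; other second variation computations appear in \cite{AL,Ho}. For even $\phi$, the vectors being squared have entries of both signs. We split them along the excursions of a diffusion and average out the signs. This device is borrowed from cluster representations of spin systems, in particular Lupu's for the Gaussian free field \cite{L}.

\section{Proofs}

Write $\lambda=(m,\theta)\in\R^{k+n}$, where $n=0$ is allowed, and $\tau=t_k$. Let $F$ solve \eqref{pde} with initial condition $\phi+\theta\cdot\psi$. We call $(\phi,\psi)$ \emph{regular} if these functions have bounded derivatives of all positive orders. The following routine lemma is proved in the appendix.

\begin{lemma}\label{reg}
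If $\phi,\psi_1,\dots,\psi_n\in\mathcal C$, then $F(x,\tau)$ is smooth in $\lambda$, and its Hessian is the limit as $\delta\downarrow0$ of the Hessians for the regular data $(S_\delta\phi,S_\delta\psi)$. For regular data, every derivative of $F(y,t)-F(y,0)$ in $(y,\lambda)$ is continuous. It is bounded uniformly in $y,t,\bt$ and locally uniformly in $\lambda$, and it is continuously differentiable in $t$ between the jump times.
\end{lemma}

For regular data, at $m\in\mathcal M_k$ and $\theta=0$, set
\[
u=\partial_yF,\qquad\sigma=\partial_{yy}F,\qquad g=\nabla_\lambda\partial_yF,\qquad Q=\nabla_\lambda^2F.
\]
Let $e(t)=\nabla_\lambda a(t)$, which is the $j$th unit vector of $\R^{k+n}$ for $t\in(t_{j-1},t_j]$. Given a Brownian motion $W$, let $X$ solve
\begin{align}\label{sde}
dX_s=a(\tau-s)u(X_s,\tau-s)ds+dW_s,\qquad X_0=x,\quad0\le s\le\tau.
\end{align}
A subscript $s$ on $u,\sigma,g,Q$ means evaluation at $(X_s,\tau-s)$, and on $a,e$ it means evaluation at $\tau-s$. In particular, $g_\tau=(0,\psi'(X_\tau))$. Define
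\[
U_s=\int_0^su_re_r\,dr,\qquad V_s=g_s+\sigma_sU_s.
\]
The first three theorems rest on the next proposition.

\begin{proposition}\label{prop}
For regular data,
\begin{align}\label{sos}
Q(x,\tau)=\e\,\phi''(X_\tau)U_\tau^{\otimes2}+\int_0^\tau a_s\,\e V_s^{\otimes2}\,ds+\e\bigl(g_\tau U_\tau^T+U_\tau g_\tau^T\bigr).
\end{align}
If $(\phi,\psi)$ is also of monotone or even type, then
\begin{align}\label{pos}
\begin{split}
&\mbox{$\e\,\phi''(X_\tau)U_\tau^{\otimes2}$ and $\e V_s^{\otimes2}$, $0\le s\le\tau$, are completely positive,}\\
&\mbox{and $\e g_\tau U_\tau^T$ has nonnegative entries.}
\end{split}
\end{align}
\end{proposition}

We will use the equations obtained by differentiating \eqref{pde}. Put $\mathcal L=-\partial_t+\frac12\partial_{yy}+au\,\partial_y$, so that $f(X_s,\tau-s)$ has drift $\mathcal Lf$. Between the jump times,
\begin{align}\label{lin}
\begin{aligned}
\mathcal Lu&=0,&\qquad\mathcal Lg&=-a\sigma g-u\sigma e,\\
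\mathcal L\sigma&=-a\sigma^2,&\mathcal LQ&=-agg^T-u(ge^T+eg^T).
\end{aligned}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm3}]
Both types are preserved by $S_\delta$ and $\mathcal K$ is closed, so by Lemma \ref{reg} we may assume that the data are regular. The first two terms in \eqref{sos} are completely positive, and hence lie in $\mathcal K$. The third has nonnegative entries. Its diagonal blocks vanish, because $g_\tau$ has no $m$-components and $U_\tau$ has no $\theta$-components. Thus $Q(x,\tau)\in\mathcal K$.

For the converse, fix $\bt$ with $t_k=1$ and put $\Delta=(t_j-t_{j-1})_{j\le k}$. We apply \eqref{sos} to fixed regular data with jump times $\varepsilon\bt$, and let $\varepsilon\downarrow0$. By \eqref{lin}, $u_s$ is the conditional expectation of $\phi'(X_\tau)$ given the path up to time $s$, and $g_s$ is that of $g_\tau$ up to $O(\varepsilon)$. Also $X_\tau\to x$ in $L^2$. It follows that $U_\tau/\varepsilon$ is bounded and tends to $(\phi'(x)\Delta,0)$ in $L^2$. The $m$-components of $V_s$ are $O(\varepsilon)$, and its $\theta$-components tend to $\psi'(x)$ in $L^2$, uniformly in $s$. The blocks of $Q(x,\tau)$ are therefore
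\begin{align}\label{short}
\begin{split}
Q_{mm}&=\varepsilon^2\phi''(x)\phi'(x)^2\Delta^{\otimes2}+o(\varepsilon^2),\\
Q_{m\theta}&=\varepsilon\,\phi'(x)\,\Delta\,\psi'(x)^T+o(\varepsilon),\\
Q_{\theta\theta}&=\varepsilon\,(m\cdot\Delta)\,\psi'(x)^{\otimes2}+o(\varepsilon).
\end{split}
\end{align}
These are also Hessians with final time $1$, since
\begin{align}\label{scale}
P_{\phi,x,\varepsilon\bt}=P_{\phi(\sqrt\varepsilon\,\cdot),\,x/\sqrt\varepsilon,\,\bt}.
\end{align}
Take $x=1$, and let $f(y)=\log\cosh y$ for the even type and $f(y)=\log(1+\exp y)$ for the monotone type. Given $p\in\R_+^n$, consider three choices: $(\phi,\psi)=(f,0)$; $(\phi,\psi)=(f,pf)$ with $m=0$; and $(\phi,\psi)=(0,pf)$ with $m=(1,\dots,1)$. By \eqref{short}, positive multiples of the Hessians converge to
\[
\begin{pmatrix}\Delta^{\otimes2}&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}0&\Delta p^T\\p\Delta^T&0\end{pmatrix},\qquad
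\begin{pmatrix}0&0\\0&p^{\otimes2}\end{pmatrix}.
\]
Here $\Delta$ is an arbitrary probability vector with positive entries, so the closed convex cone generated by these matrices is $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Theorem \ref{thm3}, the Hessian is a sum of matrices $v^{\otimes2}$ with $v\ge0$, so the inequality holds when $C$ is copositive. Conversely, take $\beta=\sqrt\varepsilon$ and $h=1/\sqrt\varepsilon$. Using \eqref{scale} and the first line of \eqref{short}, we get $\Delta^TC\Delta\ge0$ for every probability vector $\Delta$ with positive entries. By homogeneity and continuity, $C$ is copositive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Under $(i)$, a reflection or a translation makes $\phi$ nondecreasing or even. So $(ii)$ follows from Theorem \ref{thm3}, and it clearly implies $(iii)$. Now assume $(iii)$.

We first show that $\phi$ is convex. Put $Y=\phi(x+\sqrt tz)$. For $k=1$ and $t_1=t$, the Hessian at $m=0$ equals $\frac13\e(Y-\e Y)^3$. Taylor's formula and dominated convergence give, as $t\downarrow0$,
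\[
Y-\e Y=\sqrt t\,\phi'(x)z+\frac t2\phi''(x)(z^2-1)+o(t)\quad\mbox{in }L^3.
\]
So this Hessian is $t^2\phi'(x)^2\phi''(x)+o(t^2)$. Hence $(\phi')^3$ has a nonnegative derivative everywhere, and $\phi'$ is nondecreasing.

Suppose that $\phi$ is not monotone. Being convex, it then tends to $+\infty$ at both ends. Take $k=2$ and $\bt=(1-\delta,1)$. For $b\in[0,1]$,
\[
\partial_{m_2}P_{\phi,x,\bt}(b,0)=\frac12\Var\bigl((T_{b,1-\delta}\phi)(x+\sqrt\delta z)\bigr),
\]
and this is nondecreasing in $b$ by $(iii)$. The second derivative of $T_{b,1-\delta}\phi$ is bounded by $\|\phi''\|_\infty+\|\phi'\|_\infty^2$. Dividing by $\delta$ and letting $\delta\downarrow0$, we find that
\[
b\mapsto\bigl((T_{b,1}\phi)'(x)\bigr)^2\quad\mbox{is nondecreasing on $[0,1]$ for every $x$.}
\]
Since $T_{1,1}\phi\ge\phi$, the function $T_{1,1}\phi$ attains its minimum at some point $c$. Consequently $(T_{b,1}\phi)'(c)=0$ for all $b\in[0,1]$. With $\gamma$ the standard Gaussian density, this means
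\[
\int_\R\phi'(y)\exp(b\phi(y))\gamma(y-c)\,dy=0,\qquad0\le b\le1.
\]
For $v>\min\phi$, let $y_-(v)<y_+(v)$ be the two solutions of $\phi(y)=v$. Substituting $v=\phi(y)$ on each branch gives
\[
\int_{\min\phi}^\infty\exp(bv)\bigl(\gamma(y_+(v)-c)-\gamma(y_-(v)-c)\bigr)dv=0,\qquad0\le b\le1.
\]
As $\phi$ is Lipschitz, $|y_\pm(v)|$ grows at least linearly. The integral is therefore an entire function of $b$, and it vanishes identically. By uniqueness of the Fourier transform and continuity, $|y_+(v)-c|=|y_-(v)-c|$ for all $v>\min\phi$. Thus $y_+(v)+y_-(v)=2c$, and $\phi$ is symmetric about $c$.
\end{proof}

We now prove Proposition \ref{prop}, starting with the identity.

\begin{proof}[Proof of \eqref{sos} in Proposition \ref{prop}]
Consider the continuous matrix process
\[
N_s=Q_s+g_sU_s^T+U_sg_s^T+\sigma_sU_sU_s^T.
\]
By It\^o's formula, \eqref{lin} and $dU_s=u_se_sds$, its four terms have drifts
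\begin{align*}
&-agg^T-u(ge^T+eg^T),\\
&-a\sigma gU^T-u\sigma eU^T+uge^T,\\
&-a\sigma Ug^T-u\sigma Ue^T+ueg^T,\\
&-a\sigma^2UU^T+u\sigma(eU^T+Ue^T).
\end{align*}
All terms containing $e$ cancel, and the sum is $-a(g+\sigma U)^{\otimes2}$. The stochastic integrals have bounded integrands by Lemma \ref{reg}. Hence $N_0=\e N_\tau+\int_0^\tau a_s\e V_s^{\otimes2}ds$. Since $N_0=Q(x,\tau)$, $Q_\tau=0$ and $\sigma_\tau=\phi''(X_\tau)$, this is \eqref{sos}.
\end{proof}

The second part needs two lemmas. The first is an infinitesimal form of the comparison of slopes in \cite{P} and \cite[Proposition 1]{C13}. Inequalities and absolute values for vectors are meant coordinatewise.

\begin{lemma}\label{sign}
For regular data of monotone type, $\sigma,u,g\ge0$ everywhere. For regular data of even type, $\sigma$ is even in $y$ and nonnegative, while $u$ and $g$ are odd in $y$ and nonnegative for $y\ge0$.
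\end{lemma}

\begin{proof}
For the even type, $F$ is even in $y$ for every $\lambda$, which gives the parities. Fix $(y,t)$, with $y\ge0$ for the even type, and run \eqref{sde} with $(y,t)$ in place of $(x,\tau)$. By \eqref{lin},
\[
\sigma(y,t)=\e\phi''(X_t)+\e\int_0^ta_s\sigma_s^2ds\ge0.
\]
Let $\zeta=t$ for the monotone type and $\zeta=t\wedge\inf\{s:X_s=0\}$ for the even type. In both cases $u_\zeta\ge0$ and $g_\zeta\ge0$. Put $J_s=\exp\int_0^sa_r\sigma_rdr$, which is bounded. Optional stopping and \eqref{lin} give
\[
u(y,t)=\e u_\zeta,\qquad g(y,t)=\e\Bigl(J_\zeta g_\zeta+\int_0^\zeta J_su_s\sigma_se_s\,ds\Bigr).
\]
The first equation proves the claim for $u$. The second then proves it for $g$.
\end{proof}

\begin{lemma}\label{refl}
Assume that the data are regular and of even type. Let $\mathcal I$ be the collection of connected components of $\{s\in[0,\tau]:X_s\ne0\}$. If $Z$ is a bounded measurable function of the path $|X|$, then for all $r,r'\in[0,\tau]$,
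\begin{align}\label{cluster}
\e\bigl[Z\sgn(X_r)\sgn(X_{r'})\bigr]=\e\Bigl[Z\sum_{I\in\mathcal I}1_I(r)1_I(r')\Bigr],
\end{align}
where $\sgn0=0$.
\end{lemma}

\begin{proof}
The drift in \eqref{sde} is bounded. By Girsanov's theorem, the law of $X$ has a density with respect to that of Brownian motion started at $x$. By It\^o's formula and \eqref{pde}, the logarithm of this density is
\[
\int_0^\tau a_su_s\,dX_s-\frac12\int_0^\tau a_s^2u_s^2\,ds
=\sum_{j=1}^km_j\bigl(F(X_{\tau-t_{j-1}},t_{j-1})-F(X_{\tau-t_j},t_j)\bigr).
\]
It depends only on $|X|$. Assume that $r\le r'$ and let $\zeta$ be the first zero of $X$ at or after time $r$. Changing the sign of the path after $\zeta$ preserves Wiener measure, by the reflection principle. It also preserves $|X|$, and hence $Z$, $\zeta$ and the law of $X$. On $\{\zeta\le r'\}$ it reverses $\sgn(X_r)\sgn(X_{r'})$, so this event contributes nothing to the left side of \eqref{cluster}. The complementary event is that $r$ and $r'$ lie in the same component, and there the product of signs is $1$.
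\end{proof}

\begin{proof}[Proof of \eqref{pos} in Proposition \ref{prop}]
The completely positive cone is closed and convex, so it is stable under expectations and convergent sums. For the monotone type, $U_\tau$, $V_s$ and $g_\tau$ are nonnegative by Lemma \ref{sign}, and \eqref{pos} follows.

For the even type, fix $s$ and define a random $\R_+^{k+n}$-valued measure on $[0,\tau]$ by
\[
\mu(dr)=|g_s|\,\delta_s(dr)+\sigma_s|u_r|\,e_r\,1_{\{r\le s\}}\,dr.
\]
Its total mass is bounded. By Lemma \ref{sign}, it depends only on $|X|$, and
\[
V_s=\int\sgn(X_r)\,\mu(dr).
\]
Moreover, $\mu$ has a bounded density with respect to the deterministic measure $\delta_s+dr$. We may therefore expand $V_s^{\otimes2}$ as a double integral, use Fubini's theorem, and apply \eqref{cluster} to each entry. This yields
\[
\e V_s^{\otimes2}=\e\sum_{I\in\mathcal I}\mu(I)^{\otimes2},
\]
which is completely positive. The same argument with $\mu(dr)=\phi''(X_\tau)^{1/2}|u_r|e_r\,dr$ handles $\e\,\phi''(X_\tau)U_\tau^{\otimes2}$. Finally, \eqref{cluster} gives
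\[
\e g_\tau U_\tau^T=\int_0^\tau\e\Bigl[|g_\tau||u_r|\sum_{I\in\mathcal I}1_I(r)1_I(\tau)\Bigr]e_r^T\,dr,
\]
whose entries are nonnegative.
\end{proof}

It remains to prove Theorem \ref{thm4}. We first make the functional nearly affine, with prescribed slopes, by adding many small functions of independent coordinates. We then take a maximum. The next lemma, proved in the appendix, supplies functions that respond mainly to a single step.

\begin{lemma}\label{block}
Let $0<\eta<1$. There are jump times $\bt$ with $t_k=1$, smooth convex functions $f_1,\dots,f_k\in\mathcal C$ and a constant $K_0$ such that
\[
\Bigl|P_{\rho f_j,0,\bt}(m)-\frac{\rho^2}2m_j\Bigr|\le\frac{\eta\rho^2}2+K_0\rho^3
\]
for all $j\le k$, $m\in\mathcal M_k$ and $\rho\in[0,1]$. The $f_j$ can be chosen all even or all nondecreasing.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm4}]
The function $\Gamma$ is the supremum of its supporting affine functions at interior points of $\mathcal M_k$, and these have nonnegative slopes. By compactness, there are $\ell_i(m)=c_i+\sum_jw_{ij}m_j$, $1\le i\le q$, with $w_{ij}\ge0$ and
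\[
\Gamma-\varepsilon\le\max_i\ell_i\le\Gamma\quad\mbox{on }\mathcal M_k.
\]
Choose $\eta\in(0,1)$ with $\eta\sum_jw_{ij}\le\varepsilon$ for all $i$, and take $\bt,f_1,\dots,f_k$ from Lemma \ref{block}. Next choose $\Lambda>0$ with $(1+k/\eta)\log q\le\varepsilon\Lambda$. For a large integer $N$, define on $\R^{kN}$
\[
\Phi_i(y)=\Lambda c_i+\sum_{j=1}^k\sum_{r=1}^N\Bigl(\frac{2\Lambda w_{ij}}N\Bigr)^{1/2}f_j(y_{j,r}),\qquad\phi=\log\sum_{i=1}^q\exp\Phi_i.
\]
The function $\phi$ is smooth and convex, with bounded first and second derivatives. It inherits evenness or monotonicity in each coordinate from the $f_j$.

The operators $T_{b,t}$ are additive on functions of disjoint sets of coordinates. Apply Lemma \ref{block} to each summand of $\Phi_i$. The cubic errors add up to $O(N^{-1/2})$, so for large $N$,
\begin{align}\label{affine}
\bigl|\Lambda^{-1}P_{\Phi_i,0,\bt}-\ell_i\bigr|\le2\varepsilon\quad\mbox{on $\mathcal M_k$, for all $i\le q$}.
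\end{align}
Since $\phi\ge\Phi_i$ for every $i$, we get $\Lambda^{-1}P_{\phi,0,\bt}\ge\Gamma-3\varepsilon$.

For the upper bound, note that $\phi\le\max_i\Phi_i+\log q$. Bounding a maximum of exponentials by their sum shows that, for $b\ge\eta$ and Lipschitz functions $G_1,\dots,G_q$,
\[
T_{b,t}\bigl(\max_iG_i\bigr)\le\max_iT_{b,t}G_i+\frac{\log q}\eta.
\]
Given $m\in\mathcal M_k$, put $m_j'=\max(m_j,\eta)$, so that $m'\in\mathcal M_k$. Monotonicity in $m$ and $k$ applications of the last inequality give
\[
P_{\phi,0,\bt}(m)\le P_{\phi,0,\bt}(m')\le\max_iP_{\Phi_i,0,\bt}(m')+\varepsilon\Lambda.
\]
As $\ell_i(m')\le\ell_i(m)+\varepsilon$, it follows from \eqref{affine} that $\Lambda^{-1}P_{\phi,0,\bt}\le\Gamma+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ ends the proof.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{reg}]
Keep $\lambda$ in a bounded open set. For a function $f(y,\lambda)$ and $t\in[0,1]$, put $D=f(y+\sqrt tz,\lambda)-f(y,\lambda)$. For every value of $m_j$, including zero,
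\begin{align}\label{tilt}
T_{m_j,t}f-f=\int_0^1\frac{\e D\exp(rm_jD)}{\e\exp(rm_jD)}\,dr.
\end{align}
Fix $p_0\ge1$. Suppose that the derivatives $\partial_y^p\partial_\lambda^\nu f$ are continuous for $0\le p\le p_0$ and all $\nu$, and bounded when $p\ge1$. Then each corresponding derivative of $D$, including those with $p=0$, is at most a constant times $1+|z|$ in absolute value. The denominator in \eqref{tilt} is bounded away from zero by Jensen's inequality. Differentiating under the integrals shows that $\partial_y^p\partial_\lambda^\nu(T_{m_j,t}f-f)$ is bounded and continuous in $(y,\lambda,t)$ for $0\le p\le p_0$. The bounds depend only on those assumed for $f$ and on the range of $\lambda$. In particular, $T_{m_j,t}f$ satisfies the same hypothesis, and we can iterate $k$ times, starting from $\phi+\theta\cdot\psi$.

For regular data, $p_0$ is arbitrary, which gives the stated bounds. Differentiability in $t$ follows by writing \eqref{pde} in integral form and differentiating it in $(y,\lambda)$.

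For data in $\mathcal C$, take $p_0=1$. Then $F(x,\tau)$ is smooth in $\lambda$, and its third derivatives are locally bounded in terms of the Lipschitz constants of the data. The operator $S_\delta$ does not increase these constants, and the smoothed data converge uniformly as $\delta\downarrow0$. Each $T_{b,t}$ is $1$-Lipschitz for the uniform distance, so the corresponding values $F(x,\tau)$ converge locally uniformly in $\lambda$. By the Arzel\`a--Ascoli theorem, so do their Hessians.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
If $G$ is $L$-Lipschitz, with $L$ in a bounded range, then $|G(y+\sqrt tz)-S_tG(y)|\le L(1+|z|)$. Expanding the exponential gives
\[
T_{b,t}G=S_tG+\frac b2\bigl(S_t(G^2)-(S_tG)^2\bigr)+O(L^3),
\]
uniformly in $y\in\R$ and $b,t\in[0,1]$. Let $f\in\mathcal C$ and $h_i=S_{t_i}f$, and let $F_i$ be the solution at time $t_i$ with initial condition $\rho f$. Each $F_i$ is $\rho\|f'\|_\infty$-Lipschitz. By induction, $F_i=\rho h_i+O(\rho^2)$ uniformly, and therefore
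\[
F_i=S_{t_i-t_{i-1}}F_{i-1}+\frac{\rho^2m_i}2\bigl(S_{t_i-t_{i-1}}(h_{i-1}^2)-h_i^2\bigr)+O(\rho^3).
\]
Put $R_f(t)=S_{1-t}((S_tf)^2)(0)$ and $v_i(f)=R_f(t_{i-1})-R_f(t_i)$. Iterating, with $t_k=1$, we obtain
\begin{align}\label{small}
P_{\rho f,0,\bt}(m)=\rho\,\e f(z)+\frac{\rho^2}2\sum_{i=1}^km_iv_i(f)+O(\rho^3)
\end{align}
uniformly in $m$. The $v_i(f)$ are the variances of the increments of a martingale that starts at $\e f(z)$ and ends with the law of $f(z)$. So they are nonnegative, they sum to $\Var f(z)$, and they depend continuously on $f\in L^2(\gamma)$.

For $f(y)=\exp(\sqrt\kappa y)$ and $f(y)=\cosh(\sqrt\kappa y)$, direct computation gives
\[
R_f(t)=\exp(\kappa)\exp(\kappa(1-t))\quad\mbox{and}\quad R_f(t)=\exp(\kappa)\cosh(\kappa(1-t)),
\]
respectively. In both cases $R_f(t)/R_f(0)=\exp(-\kappa t)+O(\exp(-\kappa))$ uniformly on $[0,1]$. For $1\le j\le k$ and small $\delta>0$, set
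\[
t_j=\delta^{2(k-j)},\qquad\kappa_j=\delta^{-2(k-j)-1}.
\]
Then $\kappa_jt_{j-1}\le\delta$ and $\kappa_jt_j=1/\delta$. So for small $\delta$, the function $f$ with parameter $\kappa_j$ satisfies
\begin{align}\label{conc}
v_j(f)>(1-\eta)\Var f(z).
\end{align}

To bring $f$ into $\mathcal C$, take a smooth even function $\chi:\R\to[0,1]$ with compact support that equals $1$ near the origin. Replace $f''(y)$ by $\chi(y/M)f''(y)$, keeping $f(0)$ and $f'(0)$. The new function is smooth and convex, lies in $\mathcal C$, and remains nondecreasing or even. It tends to $f$ in $L^2(\gamma)$ as $M\to\infty$, so \eqref{conc} still holds for large $M$. Let $f_j$ be this function, shifted by a constant and multiplied by a positive number so that $f_j(z)$ has mean $0$ and variance $1$. Then $(v_i(f_j))_{i\le k}$ is a probability vector with $v_j(f_j)>1-\eta$. Hence $|\sum_im_iv_i(f_j)-m_j|\le\eta$, and \eqref{small} gives the lemma.
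\end{proof}

\end{document}
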